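# On the Learnability of Quantized Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A disentangled representation should describe exponentially many situations after seeing few of them. Identifiability theory does not say whether this is possible, because it takes the observed distribution as exactly known. We prove that it is possible from unlabeled i.i.d. data, with dependent factors and nonparametric nonlinear mixing. We assume that the density of the $d$ factors has independent discontinuities, together with regularity bounds that do not grow with $d$. If two such models generate observations within $\delta$ per factor in Wasserstein distance, their quantized factors agree up to an average error $C\delta^\alpha$. The constants depend on neither the latent nor the observed dimension. Polynomially many samples therefore suffice for any fixed accuracy, although the grid has at least $2^d$ cells. When the observed dimension is polynomial in $d$, the minimax error from $n$ samples tends to zero if and only if $\log n/\log d\to\infty$. This threshold is unchanged when the true factors of every training sample are revealed.

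## 1. Introduction

The appeal of describing data by factors is combinatorial. With $d$ factors that take two values each, one can name $2^d$ situations, almost none of which will appear in a training set. Much of the interest in disentanglement rests on the hope that the factors can be found anyway (Bengio et al., 2013).

Identifiability theory asks the prior question of whether the factors are determined at all. Under nonlinear mixing, statistical independence does not determine them (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Barin-Pacela et al. (2024) found an assumption that determines their *quantized* values. If the latent density has discontinuities along an axis-aligned grid, then every diffeomorphism that straightens those discontinuities recovers the cells of the grid.

Their argument follows the discontinuities point by point, so it needs the exact density. In high dimension, a sample gives nothing like this information. Almost every cell is empty, and no observation has a close neighbor. A fitted model can be accurate in every coordinate and still be nearly singular with respect to the data. One might expect that the identified factors take exponentially many samples to find.

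We show that they do not. A jump in the density can be detected by one-dimensional averages, and these averages survive a small error in every coordinate. They contain enough information to reconstruct most of the grid.

This paper makes three contributions.

- We prove a **dimension-free stability theorem** for quantized factors. It allows dependent factors, jumps of any fixed size, and mixing maps that are far from linear or isometric.
- We deduce that **a small excess log-loss per factor guarantees disentanglement** within the model class. The guarantee tolerates observation noise and smoothed jumps.
- We determine the **sample-size threshold** for vanishing error, and show that it is the same with and without supervision.

To our knowledge, this is the first polynomial sample bound for disentanglement from a single unlabeled distribution under nonparametric mixing. The result is statistical, and we do not provide an efficient algorithm. Appendix A discusses earlier work.

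## 2. From quantized factor identifiability to quantized factor learnability

### 2.1 Setup

The factors $Z\in\mathbb R^d$, $d\ge2$, have density $p$. The observation is $X=f(Z)\in\mathbb R^D$, and an encoder $g:\mathbb R^D\to\mathbb R^d$ satisfies $g\circ f=\mathrm{id}$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $J_F$ for the Jacobian of $F$. The point $z^{i\to t}$ is $z$ with its $i$-th coordinate replaced by $t$. The Wasserstein distance $W_1(P,P')$ is the least value of $\mathbb E|X-X'|$ over couplings of $P$ and $P'$. An error of size $\delta$ in each factor corresponds to a distance of order $\delta\sqrt d$.

### 2.2 Quantization and its error

Each factor has a finite set of thresholds $A_i$. Its quantizations in the two directions are
$$Q^{+}(t;A_i)=\#\{a\in A_i:t\ge a\},\qquad Q^{-}(t;A_i)=\#\{a\in A_i:t\le a\}.$$
For $a\in A_i$, the hyperplane $\{z_i=a\}$ is the *separator* $(i,a)$. The separators cut $\mathbb R^d$ into open boxes, called *cells*.

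A *model* is a tuple $\mathcal M=(p,A,f,g)$. We denote the law of its observations by $P_{\mathcal M}$. Its *quantizer* is $q_{\mathcal M}(x)=(Q^+(g_i(x);A_i))_{i\le d}$. The error of any labeling $q:\mathbb R^D\to\mathbb Z^d$ is
$$\operatorname{err}(q;\mathcal M)=\min_{\sigma,s}\frac1d\sum_{i=1}^d\mathbb P\big(q_{\sigma(i)}(f(Z))\ne Q^{s_i}(Z_i;A_i)\big),$$
where $\sigma$ is a permutation and $s\in\{+,-\}^d$. This is the expected fraction of factors that are mislabeled on a new observation.

### 2.3 Quantized factor learnability

Identifiability states that $P_{\mathcal M'}=P_{\mathcal M}$ implies $\operatorname{err}(q_{\mathcal M'};\mathcal M)=0$. We seek a statement about samples.

> **Learnability of quantized factors.** For each fixed $\varepsilon>0$, a number of unlabeled observations polynomial in $d$ and $D$ suffices to construct a labeling with expected error at most $\varepsilon$, uniformly over the model class.

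## 3. What to assume when there are many factors

Fix $L\ge2$, which may be arbitrarily large. Throughout, $c$, $C$ and $\alpha\le 1$ denote positive constants that depend **only on $L$** and may change from line to line.

### 3.1 The mixing map

Smooth maps with unbounded second derivatives can imitate a jump to any precision (Appendix E), so some bound is needed.

**Definition 1.** A smooth map $F$ between Euclidean spaces is *$L$-regular* if, for all $x,y$,
$$\|J_F(x)\|\le L,\qquad \|J_F(x)-J_F(y)\|_F\le L|x-y|.$$

Sums and compositions of regular maps are regular, with constants that do not depend on dimension. The same holds for the inverse of a regular bi-Lipschitz diffeomorphism. Affine maps of bounded operator norm are regular, as are coordinatewise activations with bounded first and second derivatives. The class thus includes smooth networks of bounded depth and spectral norms, at any width. No parametric form is assumed.

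### 3.2 The factors

**Definition 2.** A density $p=e^{-V}$ on $\mathbb R^d$ is *$L$-admissible* if each $A_i$ is a nonempty subset of $[-L,L]$ with gaps at least $1/L$, and the following conditions hold.

- **(A1) Smooth cells.** On each cell, $V$ extends smoothly to the closure and $\|\nabla^2V\|\le L$.
- **(A2) Independent discontinuities.** At every point that lies on exactly one separator $(i,a)$, the jump of $V$ has absolute value in $[1/L,L]$. Its sign depends only on $(i,a)$ and on the quantized values of the neighbors of $i$ in some simple graph on $\{1,\dots,d\}$ of degree at most $L$.
- **(A3) Moderate slopes.** Off the separators, $|\partial_iV(z)|\le M_i(z)+L|z_i|$. Here $M_i\ge0$ does not depend on $z_i$, and $\mathbb E\exp(M_i(Z)^2/L^2)\le2$.
- **(A4) Gaussian seed.** $Z$ has the law of $T(G)$, where $G$ is standard Gaussian in dimension at most $Ld$ and $T$ is $L$-Lipschitz. Moreover $|\mathbb EZ_i|\le L$.

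An *$L$-model* has an $L$-admissible density, $L$-regular maps $f$ and $g$, and $|f(0)|\le L\sqrt d$.

The graph in (A2) constrains only the *signs* of the jumps. Every factor may depend on every other. By Gaussian concentration and the Gaussian Poincaré inequality, (A4) gives, for every 1-Lipschitz $F$,
$$\mathbb Ee^{t(F(Z)-\mathbb EF(Z))}\le e^{L^2t^2/2},\qquad \operatorname{Var}F(Z)\le L^2\,\mathbb E|\nabla F(Z)|^2. \tag{1}$$
The second inequality is a quantitative form of connectedness.

**Example 1.** Let $Y$ be centered with smooth density $e^{-U}$, where $\lambda^{-1}I\preceq\nabla^2U\preceq\lambda I$. Any well-conditioned Gaussian qualifies. Let $\psi_i$ be increasing and piecewise linear, with $|\psi_i(0)|\le\lambda$ and slopes in $[1/\lambda,\lambda]$. Suppose its breakpoints $A_i\neq\emptyset$ lie in $[-\lambda,\lambda]$, are $1/\lambda$ apart, and each change the log-slope by at least $1/\lambda$.

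Then $Z_i=\psi_i^{-1}(Y_i)$ defines an admissible density, with $L$ depending only on $\lambda$. Indeed, $V=U\circ\psi-\sum_i\log\psi_i'$, which gives (A1) and (A2). Caffarelli (2000) shows that $Y$ is a $\sqrt\lambda$-Lipschitz image of a standard Gaussian, which gives (A4). For (A3), take $M_i(z)=\lambda|\partial_iU(\psi(z^{i\to0}))|$. Then $M_i(Z)\le\lambda|\partial_iU(Y)|+\lambda^3|Z_i|$, and $\partial_iU(Y)$ is a centered Lipschitz function of that Gaussian.

## 4. Overview of the main learnability result

> **Assumptions.**
> - The mixing map and an encoder obey first- and second-derivative bounds.
> - The latent density jumps across an axis-aligned grid and is regular elsewhere.
> - The learner knows $d$, $D$ and $L$. The density, thresholds, graph and maps are unknown.

> **Conclusions.**
> - Every model in the class that fits the data to accuracy $\delta$ per factor has quantization error at most $C\delta^\alpha$.
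> - Error $\varepsilon$ is attainable from $D\,d^{C(L,\varepsilon)}$ unlabeled samples.
> - The exponent must diverge as $\varepsilon\to0$, even with full supervision.

These conclusions are Theorems 1, 2 and 3. Most of the work lies in the first.

## 5. Main theorems

### 5.1 Grid stability theorem and corollary

**Theorem 1 (Grid stability).** *Let $\mathcal M=(p,A,f,g)$ and $\mathcal M'=(p',B,f',g')$ be $L$-models with the same dimensions. Suppose that $Z\sim p$ and $Z'\sim p'$ are coupled so that $\mathbb E|f(Z)-f'(Z')|\le\delta\sqrt d$. Then there are a permutation $\sigma$ and signs $s$ such that*
$$\frac1d\sum_{i=1}^d\mathbb P\big(Q^+(Z'_{\sigma(i)};B_{\sigma(i)})\ne Q^{s_i}(Z_i;A_i)\big)\le C\delta^\alpha .$$
*The bound also holds with $g'(X)$ in place of $Z'$, for any $X$ with $\mathbb E|X-f(Z)|\le\delta\sqrt d$. In particular,*
$$\operatorname{err}(q_{\mathcal M'};\mathcal M)\le C\big(W_1(P_{\mathcal M},P_{\mathcal M'})/\sqrt d\,\big)^{\alpha}.$$

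**Principle of the proof.** Let $h=g'\circ f$. For most $j$, the law of $h_j(Z)$ nearly jumps at each $\tau\in B_j$. We recover the grid from this fact in five steps.

1. Mass can be moved smoothly inside the true cells, and no such motion can cross a jump. Hence, near $\{h_j=\tau\}$, the gradient of $h_j$ involves only factors that lie near a threshold.
2. In high dimension, many factors lie near a threshold at every typical point. A Sobolev inequality shows that the gradient nevertheless involves only one of them.
3. The Poincaré inequality shows that this factor and its threshold are the same along most of the separator.
4. Matched separators bound nearly the same half-spaces.
5. Parallel separators are matched to parallel separators.

The full proof is in Appendices B and C.

**Corollary 1 (Likelihood suffices).** *Let $\mathcal M,\mathcal M'$ be $L$-models, and let the data $X$ satisfy $\mathbb E|X-f(Z)|\le\nu\sqrt d$. For $\beta\in[0,1]$, put $P'_\beta=P_{\mathcal M'}*\mathcal N(0,\beta^2I_D)$. Then*
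$$\operatorname{err}(q_{\mathcal M'};\mathcal M)\le C\Big(\sqrt{\mathrm{KL}(P_X\|P'_\beta)/d}+\beta\sqrt{D/d}+\nu\Big)^{\alpha}.$$

*Proof.* Every $K$-Lipschitz image $P'$ of a standard Gaussian satisfies $W_1(P,P')\le K\sqrt{2\,\mathrm{KL}(P\|P')}$ for all $P$ (Talagrand, 1996; Bobkov and Götze, 1999). This applies to $P'_\beta$ with $K=L^2+1$. Also $W_1(P'_\beta,P_{\mathcal M'})\le\beta\sqrt D$. Apply the triangle inequality and Theorem 1. ∎

The divergence is the excess log-loss of a normalizing flow when $\beta=0$, or of a Gaussian decoder when $\beta>0$. It may grow linearly with $d$. The data need not have true discontinuities either. Adding Gaussian noise of standard deviation $\nu/L$ to each factor smooths every jump and preserves the hypothesis.

### 5.2 Quantized factor learnability theorem

**Theorem 2 (Learnability).** *Let $Z^{(1)},\dots,Z^{(n)}$ be i.i.d. factors of an unknown $L$-model $\mathcal M$. We observe only $f(Z^{(t)})+\xi^{(t)}$. The perturbations may depend on the whole sample, and satisfy $\mathbb E|\xi^{(t)}|\le\nu\sqrt d$.*

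*(a) Suppose that $P_{\mathcal M}$ is within $W_1$-distance $\gamma\sqrt d$ of the law of one of $N$ given $L$-models. Then there is an estimator $\widehat{\mathcal M}$ with*
$$\mathbb E\,W_1(P_{\widehat{\mathcal M}},P_{\mathcal M})\le C\sqrt d\,\Big(\gamma+\nu+\sqrt{\log(2N)/(nd)}\Big).$$

*(b) Without such information, for $n\ge Dd$ there is an estimator with values in the $L$-models such that*
$$\mathbb E\,W_1(P_{\widehat{\mathcal M}},P_{\mathcal M})\le C\delta_n\sqrt d,\qquad \mathbb E\operatorname{err}(q_{\widehat{\mathcal M}};\mathcal M)\le C\delta_n^{\alpha},\qquad \delta_n=\nu+\sqrt{\frac{\log d}{\log(n/D)}}.$$

*Proof.* (a) We use minimum-distance selection, as in Yatracos (1985). Let $P_1,\dots,P_N$ be the given laws. By Kantorovich duality, each pair has a 1-Lipschitz function $\phi_{ab}$ with $\int\phi_{ab}\,d(P_a-P_b)=W_1(P_a,P_b)$. Put $\Delta(P,P')=\max_{a,b}|\int\phi_{ab}\,d(P-P')|$. Then $\Delta\le W_1$, with equality on the given laws.

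Select the $P_a$ that is closest in $\Delta$ to the empirical law $\widehat P$. If $P_b$ is within $\gamma\sqrt d$ of $P_{\mathcal M}$, then
$$W_1(P_a,P_b)\le2\Delta(P_b,\widehat P)\le2\gamma\sqrt d+2\Delta(P_{\mathcal M},\widehat P).$$
By (1), $\mathbb E\Delta(P_{\mathcal M},\widehat P)\le\nu\sqrt d+L^2\sqrt{2\log(2N^2)/n}$. This proves (a).

(b) Pad every seed to dimension $m=\lfloor Ld\rfloor$, and let $F=f\circ T$. Then $\mathbb E|F(G)|^2\le Cd$. Since $J_F$ has rank at most $d$, we also have $\|J_F\|_F^2\le L^4d$. The Hermite components of $F$ satisfy
$$\sum_k k\,\mathbb E|F_k(G)|^2=\mathbb E\|J_F(G)\|_F^2 .$$
Truncation at degree $k\ge1$ therefore changes $F$ by at most $C\sqrt{d/k}$ in $L^2$.

The truncations lie in a ball of radius $C\sqrt d$ in a space of dimension at most $D(m+1)^k$. Cover that ball by balls of radius $\sqrt{d/k}$. Choose one model for each small ball that contains a truncation. The hypothesis of (a) now holds for every $L$-model, with $\gamma=C/\sqrt k$ and
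$$\log(2N)\le D(m+1)^k\log(Ck)\le D\,d^{C_1k}/k .$$
Take $k=\lfloor\log(n/D)/(C_1\log d)\rfloor$. If this is zero, both claims are trivial. Otherwise (a) gives the first claim. Theorem 1 and Jensen's inequality give the second. ∎

Part (a) gives more for a parametric family, where $\log N\le K\log(1/\gamma)$ for $\gamma\le1/2$. A fixed average error then needs only $O(1+K/d)$ samples. With $K(d/\varepsilon)^C$ unperturbed samples, the average error falls below $\varepsilon/d$. In that case *all* $d$ labels of a new observation are correct with probability at least $1-\varepsilon$.

### 5.3 The sample-size threshold

**Theorem 3 (Lower bound with supervision).** *There are absolute constants $L_0,d_0,c_0>0$ with the following property. Let $L\ge L_0$, $D\ge d\ge d_0$ and $d\le n\le e^{\sqrt d}$. For every procedure that builds a labeling $\hat q$ from $n$ i.i.d. pairs $(Z,f(Z))$, some $L$-model satisfies*
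$$\mathbb E\operatorname{err}(\hat q;\mathcal M)\ge c_0\,(\log d/\log n)^2 .$$

*Proof.* Appendix D. ∎

Let $L\ge L_0$, $\nu=0$ and $d\to\infty$ with $d\le D\le d^{O(1)}$. The minimax error is nonincreasing in $n$. Theorems 2 and 3 therefore show that **it tends to zero if and only if $\log n/\log d\to\infty$, with or without supervision.**

### 5.4 From quantized factors back to precise factors

Stability allows the grid to be refined. Let $\mathcal D$ be the complete metric space of probability densities on $\mathbb R$ with finite variance, under the distance $\int(1+t^2)|\mu-\tilde\mu|$. For $\mu\in\mathcal D$, let $F_\mu^+$ be its distribution function, and let $F_\mu^-=1-F_\mu^+$.

**Corollary 2 (Precise factors).** *There is a dense $G_\delta$ set of densities $\mu\in\mathcal D$ with the following property. For all $L$ and $\varepsilon>0$, there is an exponent $K$ independent of $d$ and $D$. If $Z\sim\mu^{\otimes d}$ and $f,g$ are as in an $L$-model, then $Dd^K$ unlabeled samples yield a map $U:\mathbb R^D\to[0,1]^d$ such that*
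$$\mathbb E\min_{\sigma,s}\frac1d\sum_i\mathbb E_Z\big|U_{\sigma(i)}(f(Z))-F_\mu^{s_i}(Z_i)\big|\le\varepsilon .$$

*Proof.* Fix an integer $r\ge2$. Consider the one-dimensional densities $\tilde\mu$ of Example 1 for which $Y$ is standard Gaussian and every bin has mass at most $1/r$. These are dense in $\mathcal D$. To see this, first approximate by a smooth positive density with standard Gaussian tails. Then interpolate its map $\psi$ on a wide, fine mesh, and perturb it so that the slope changes at every node.

For each such $\tilde\mu$ there is $\tilde L\ge r$ for which $\tilde\mu^{\otimes d}$ is $\tilde L$-admissible for every $d$. Suppose that $\mu$ is within $\varrho$ of $\tilde\mu$. A coordinatewise maximal coupling gives $\mathbb P(Z_i\ne\tilde Z_i)\le\varrho$ and $\mathbb E|Z-\tilde Z|^2\le2\varrho d$. When $L\le r$, samples of $f(Z)$ are thus perturbed samples of $f(\tilde Z)$, with $\nu=r\sqrt{2\varrho}$.

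Apply Theorem 2(b) with constant $\tilde L$. We can choose $\varrho\le1/r$ and $K$, depending only on $\tilde\mu$ and $r$, so that both label errors in Theorem 1, for $Z'$ and for $g'(f(Z))$, have expectation at most $1/r$.

Let $U_j(x)$ be the fitted distribution function of $Z_j'$, evaluated at $g'_j(x)$. The cumulative bin masses of two matched factors differ by at most their label error, and each bin of $\tilde\mu$ has mass at most $1/r$. The displayed error is therefore at most $5/r$.

The union over $\tilde\mu$ of these open balls of radius $\varrho$ is open and dense. Intersect over $r$ and apply Baire's theorem. ∎

Genericity here is topological. The corollary makes no claim about smooth source densities.

## 6. Conclusion and future work

Independent discontinuities make quantized factors learnable from a sample that visits a vanishing fraction of the cells. Within the model class, no special alignment penalty is needed, since fitting the distribution is enough.

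The theory has limitations. Our assumptions are quantitative and require full support, so Theorem 1 does not contain the exact theorem of Barin-Pacela et al. (2024). The nonparametric guarantee concerns the average factor. We have not optimized $\alpha$, and the powers of $\log d/\log n$ in the upper and lower bounds do not match. Finally, our estimator searches a very large finite set. Whether quantized factors can be learned in polynomial *time* under the same assumptions remains open.

## References

- Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S., Vincent, P. (2024). On the identifiability of quantized factors. *CLeaR*. arXiv:2306.16334.
- Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S., Vincent, P. (2025). Operationalizing quantized disentanglement. arXiv:2511.20927.
- Bengio, Y., Courville, A., Vincent, P. (2013). Representation learning: a review and new perspectives. *IEEE TPAMI* 35.
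- Bizeul, P., Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- Bobkov, S., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Buchholz, S., Besserve, M., Schölkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. *NeurIPS*.
- Buchholz, S., Schölkopf, B. (2024). Robustness of nonlinear representation learning. *ICML*. arXiv:2503.15355.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Hyvärinen, A. (2007). Some extensions of score matching. *Comput. Stat. Data Anal.* 51.
- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Jiang, Y. (2026). Finite-sample analysis of nonlinear independent component analysis. arXiv:2604.08850.
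- Kivva, B., Rajendran, G., Ravikumar, P., Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Locatello, F., et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*.
- Lyu, Q., Fu, X. (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*.
- Manring, I., Huang, K. (2026). Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.
- Nelson, W., Fumero, M., Karaletsos, T., Locatello, F. (2026). Statistical and structural identifiability in representation learning. arXiv:2603.11970.
- Nielsen, B. M. G., Marconato, E., Dittadi, A., Gresele, L. (2025). When does closeness in distribution imply representational similarity? arXiv:2506.03784.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer.
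- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A. Related work

**Exact identifiability without supervision.** Quantized identifiability and independent discontinuities are due to Barin-Pacela et al. (2024). So is the strategy of matching separators before grouping them into axes. Their follow-up (2025) develops an empirical criterion based on marginal and pairwise densities. Other results restrict the mixing, for example to conformal maps (Buchholz et al., 2022) or piecewise affine maps (Kivva et al., 2022). Manring and Huang (2026) identify continuous sources under analytic mixing when their known density has kinks. These identifiability theorems assume equality of distributions.

**Approximate identifiability and finite samples.** Buchholz and Schölkopf (2024) and Nelson et al. (2026) give guarantees for nearly isometric mixing. Lyu and Fu (2022) and Jiang (2026) give sample bounds that use auxiliary variables and an encoder class of controlled complexity. For a different family of models, Nielsen et al. (2025) show that a small KL divergence need not imply similar representations. Thus identifiability alone does not yield a statement like Corollary 1.

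**Tools.** Bizeul and Klartag (2025) use low-degree approximation to obtain the rate $\log d/\log n$ for supervised Lipschitz regression under Gaussian measure. Our covering argument uses the same Hermite truncation, and Theorem 3 is a counterpart of their lower bound. Proving regularity of a law by integrating by parts along a vector field is the basic device of Malliavin calculus. Lemma 2 adapts its divergence identity (Nualart, 2006, §1.3). Weights that remove boundary terms appear in Hyvärinen (2007).

## Appendix B. Three lemmas on admissible densities

Let $p_i(t|z)$ be the conditional density of $Z_i$ at $t$, given that the other coordinates equal those of $z$. Let $\underline p_i(z)$ and $\overline p_i(z)$ be its infimum and supremum over $[-L-1,L+1]\setminus A_i$. Define
$$\rho_i(t)=\prod_{a\in A_i}\tanh|t-a| .$$
Since $|A_i|\le C$, this function is $C$-Lipschitz. It is smooth on each closed bin, and
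$$c\min\{1,\operatorname{dist}(t,A_i)\}\le\rho_i(t)\le\min\{1,\operatorname{dist}(t,A_i)\}.$$
Note also that $\mathbb E(\partial_iV(Z))^2\le C$, by (A3) and (1).

**Lemma 1 (Conditional densities).**

*(a) $\overline p_i\le C(1+M_i)$.*

*(b) For $R\ge L+1$, with probability at least $1-Ce^{-cR^2}$ we have $|Z_i|\le R$ and $p_i(\cdot|Z)\ge e^{-CR^2}$ on $[-R,R]$. In particular, $\mathbb P(\underline p_i(Z)\le t)\le Ct^c$ for $t>0$.*

*(c) The density of $Z_i$ lies between $c$ and $C$ on $[-L-1,L+1]$. Each of the four quadrants formed by two separators on different axes has probability at least $c$.*

*Proof.* (a) Each $t$ under consideration is an endpoint of a threshold-free interval of length $1/(2L)$. On that interval, $\log p_i(\cdot|z)$ has slope at most $M_i+C$ in absolute value. Integration gives $1\ge c\,p_i(t|z)/(1+M_i)$.

(b) Use (A3), (1) and Markov's inequality. With the stated probability, $|Z_i|\le R$, $M_i\le R$, and $[-R,R]$ has conditional mass at least $1/2$. The conditional density then reaches $1/(4R)$ somewhere on $[-R,R]$. By (A2) and (A3), its logarithm oscillates by at most $CR^2$ there.

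(c) Average (a) and (b) over the other coordinates. In particular, each side of a separator on axis $l\ne i$ has probability at least $c$. Choose a constant $R$ for which the exceptional probability in (b) is below $c/2$, and condition on all coordinates except $i$. ∎

**Lemma 2 (Fields tangent to the grid).** *Let $v$ be a vector field that is smooth on each closed cell, with $v$ and $J_v$ bounded. Suppose that $v_i=0$ on the separators of axis $i$. Put $\operatorname{div}_pv=\operatorname{div}v-\langle\nabla V,v\rangle$. Then, for bounded Lipschitz $F$,*
$$\mathbb E\langle v,\nabla F\rangle=-\mathbb E[F\operatorname{div}_pv],\qquad \mathbb E(\operatorname{div}_pv)^2\le\mathbb E\big[L|v|^2+\|J_v\|_F^2\big].$$

*Proof.* First suppose that $v$ has compact support. It is tangent to the faces of each cell, so integration by parts on that cell has no boundary term. This proves the first claim. Inside a cell, differentiation gives
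$$-\langle v,\nabla\operatorname{div}_pv\rangle=\operatorname{tr}(J_v^2)+\langle\nabla^2V\,v,v\rangle-\operatorname{div}_p(J_vv).$$
The field $J_vv$ is also tangent to the faces. Indeed, its $i$-th component is $\sum_lv_l\partial_lv_i$, and on a face of axis $i$ we have $v_i=0$ and $\partial_lv_i=0$ for $l\ne i$. Integrating against $p$ cell by cell yields
$$\mathbb E(\operatorname{div}_pv)^2=\mathbb E\big[\operatorname{tr}(J_v^2)+\langle\nabla^2V\,v,v\rangle\big].$$
Now use (A1). For general $v$, multiply by a smooth cutoff $\chi(z/R)$ and let $R\to\infty$. Dominated convergence applies because $\mathbb E|\nabla V|^2<\infty$. ∎

**Lemma 3 (Corners carry little weight).** *For smooth $F$, $i\ne l$ and $r>0$,*
$$\mathbb E\big[F^2\mathbf 1_{\rho_i(Z_i)\le r,\ \rho_l(Z_l)\le r}\big]\le Cr^{3/2}\,\mathbb E\big[F^2\big(1+(\partial_iV)^2+(\partial_lV)^2\big)+(\partial_iF)^2+(\partial_lF)^2\big].$$

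*Proof.* We may assume $r\le c$. Fix the other coordinates and put $u=F\sqrt p$. The event is covered by at most $C$ squares of side $Cr$. Each such square $S$ lies in a square $S'$ of side $1/(2L)$ within one closed cell. Hölder's inequality and the planar Sobolev embedding $H^1(S')\subset L^8(S')$ give
$$\int_Su^2\le|S|^{3/4}\|u\|_{L^8(S')}^2\le Cr^{3/2}\int_{S'}\big(u^2+(\partial_iu)^2+(\partial_lu)^2\big).$$
Sum over the squares and integrate the other coordinates. ∎

## Appendix C. Proof of grid stability (Theorem 1)

### C.1 Preliminaries

Call a quantity *small* if it is at most $C\delta^\alpha$. We may assume that $\delta$ is positive and below any prescribed constant. For $\mathcal M'$, we write $\underline p'_j$, $\overline p'_j$, $\rho'_j$ and $M'_j$ for the objects defined above.

The letter $w=(j,\tau)$ denotes a separator of $\mathcal M'$, and $\operatorname{Avg}$ means $d^{-1}\sum_w$. There are at most $C$ separators on each axis. The *foot* of $y$ on $w$ is $y^w=y^{j\to\tau}$.

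Put $h=g'\circ f$ and $\bar h=g\circ f'$. These maps are $C$-regular, but need not be invertible. The hypothesis gives
$$\mathbb E|h(Z)-Z'|+\mathbb E|\bar h(Z')-Z|\le C\delta\sqrt d . \tag{2}$$
Write $J=J_h$. Its rows and columns have norm at most $C$, and $\|\partial_iJ\|_F\le C$. Define
$$\omega_j(z)=\sum_i\rho_i(z_i)J_{ji}(z)^2,\qquad \kappa_j(z)=\sum_{i\ne l}J_{ji}(z)^2J_{jl}(z)^2 .$$
The first measures the part of $\nabla h_j$ that lies on factors away from their thresholds. The second vanishes exactly when $\nabla h_j$ has at most one nonzero entry.

Both functions are bounded by $C$. The *vector-valued* maps $(\omega_j)_j$ and $(\kappa_j)_j$ are $C$-Lipschitz. Indeed, for $F\in\{\omega,\kappa\}$,
$$|F_j(x)-F_j(y)|\le C|\nabla h_j(x)-\nabla h_j(y)|+C\sum_iJ_{ji}(x)^2|x_i-y_i| .$$
The first term is controlled by regularity. The matrix $(J_{ji}^2)$ has bounded row and column sums, and hence bounded operator norm. By (2) and Cauchy–Schwarz,
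$$\operatorname{Avg}\mathbb E|F_j(Z)-F_j(\bar h(Z'))|\le C\delta,\qquad F\in\{\omega,\kappa\}. \tag{3}$$
We abbreviate $\omega^w=\omega_j(\bar h(Z'^w))$ and $\kappa^w=\kappa_j(\bar h(Z'^w))$. Neither depends on $Z'_j$.

We will repeatedly *remove a weight* as follows. Suppose that $0\le F_w\le C$, $W_w\ge0$ and $\mathbb P(W_w\le t)\le Ct^c$. Then $\mathbb EF_w\le Ct^c+\mathbb E[W_wF_w]/t$ for all $t>0$. So if $\operatorname{Avg}\mathbb E[W_wF_w]$ is small, $\operatorname{Avg}\mathbb EF_w$ is small too.

### C.2 Step 1: Only factors near a threshold can produce a jump

**Claim.** *$\operatorname{Avg}\mathbb E\omega^w$ is small.*

Let $\theta_j(y)=\prod_l\rho'_l(y_l)$, where $l$ ranges over the neighbors of $j$ in (A2). Let $\Theta_w(y)$ be $\theta_j(y)$ times the sign of the jump of $p'$ at $y^w$. This sign can change only where $\theta_j$ vanishes. Thus $\Theta_w$ is bounded and $C$-Lipschitz, and depends only on the neighbors of $j$. Since degrees are bounded,
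$$\operatorname{Avg}|\Theta_w(x)-\Theta_w(y)|\le C|x-y|/\sqrt d. \tag{4}$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\phi(0)=1$. Put $\eta=\delta^{2/5}$ and $\phi_w(t)=\phi((t-\tau)/\eta)$. A dot denotes a derivative in $t$. We compare
$$I_w=-\mathbb E\big[\dot\phi_w(Z'_j)\,\Theta_w(Z')\,\omega_j(\bar h(Z'))\big],\qquad \tilde I_w=-\mathbb E\big[\dot\phi_w(h_j(Z))\,\Theta_w(h(Z))\,\omega_j(Z)\big].$$
By (2)–(4), $\operatorname{Avg}|I_w-\tilde I_w|\le C\delta/\eta^2$.

*Lower bound on $I_w$.* Condition on all coordinates of $Z'$ except $j$. Let $\pi(t)$ be the conditional density, and let $H(t)=\omega_j(\bar h(Z'^{\,j\to t}))$. Integration by parts on each side of $\tau$ gives
$$-\int\dot\phi_wH\pi=H(\tau)\big(\pi(\tau+)-\pi(\tau-)\big)+\int_{t\ne\tau}\phi_w\,(\dot H\pi+H\dot\pi).$$
By (A3) and Lemma 1(a), the last integral is at most $C\eta(1+M'_j)^2$ in absolute value. By (A2), $|\pi(\tau+)-\pi(\tau-)|\ge\underline p'_j/L$. Multiplying by $\Theta_w$ and taking expectations,
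$$I_w\ge c\,\mathbb E[\theta_j(Z')\,\underline p'_j(Z')\,\omega^w]-C\eta .$$

*Upper bound on $\tilde I_w$.* Define the field $v^j$ by $v^j_i(z)=\rho_i(z_i)J_{ji}(z)$. It is tangent to the grid of $\mathcal M$, and $\langle v^j,\nabla h_j\rangle=\omega_j$. Lemma 2, applied to $F=\phi_w(h_j)\,\Theta_w(h)$, gives
$$\tilde I_w=\mathbb E\Big[\phi_w(h_j)\Big(\Theta_w(h)\operatorname{div}_pv^j+\langle v^j,\nabla(\Theta_w\circ h)\rangle\Big)\Big].$$
We have $|v^j|\le C$ and
$$\sum_j\|J_{v^j}\|_F^2\le C\|J\|_F^2+2\sum_l\|\partial_lJ\|_F^2\le Cd .$$
Hence $\operatorname{Avg}\mathbb E(\operatorname{div}_pv^j)^2\le C$. By (2) and Lemma 1(c),
$$\operatorname{Avg}\mathbb P(|h_j(Z)-\tau|\le\eta)\le C\eta+C\delta/\eta\le C\eta .$$
Cauchy–Schwarz now gives $\operatorname{Avg}|\tilde I_w|\le C\sqrt\eta$.

Combining these estimates, $\operatorname{Avg}\mathbb E[\theta_j\underline p'_j\omega^w]\le C\delta^{1/5}$. The product $\theta_j$ has at most $L$ terms, so Lemma 1 gives $\mathbb P(\theta_j\underline p'_j\le t)\le Ct^c$. Removing this weight proves the claim.

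### C.3 Step 2: Only one factor is involved at a time

**Claim.** *$\operatorname{Avg}\mathbb E\kappa^w$ is small.*

Choose a new small $\eta$ such that $\eta^2$ exceeds both $\delta$ and $\operatorname{Avg}\mathbb E\omega^w$. Let $S_w$ be the event $\{\tau<Z'_j<\tau+\eta\}$. It has probability at most $C\eta$, and on it $|Z'-Z'^w|\le\eta$. By (3),
$$\operatorname{Avg}\mathbb E\big[\mathbf 1_{S_w}\big(|\omega_j(Z)-\omega^w|+|\kappa_j(Z)-\kappa^w|\big)\big]\le C\eta^2 . \tag{5}$$
Lemma 1(a) gives $\mathbb E[\mathbf 1_{S_w}\omega^w]\le\eta\,\mathbb E[\overline p'_j\omega^w]\le C\eta(\mathbb E\omega^w)^{1/2}$. Therefore
$$\operatorname{Avg}\mathbb E[\mathbf 1_{S_w}\omega_j(Z)]\le C\eta^2 . \tag{6}$$

For any $r>0$ we have the pointwise bound
$$\kappa_j(z)\le\frac{C\,\omega_j(z)}r+\sum_{i\ne l}F_{jil}(z)^2\,\mathbf 1_{\rho_i(z_i)\le r,\ \rho_l(z_l)\le r},\qquad F_{jil}=J_{ji}J_{jl}.$$
For each fixed $i$,
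$$\sum_{j,l}F_{jil}^2\le C,\qquad \sum_{j,l}(\partial_iF_{jil})^2\le2\sum_{j,l}\big[(\partial_iJ_{ji})^2J_{jl}^2+J_{ji}^2(\partial_iJ_{jl})^2\big]\le C\|\partial_iJ\|_F^2\le C .$$
The same bounds hold with $i$ and $l$ exchanged. Apply Lemma 3 to each $F_{jil}$ and sum over all three indices. The total is at most $Cr^{3/2}d$.

Take $r=\eta^{4/5}$. By (5) and (6),
$$\eta\operatorname{Avg}\mathbb E[\underline p'_j\kappa^w]\le\operatorname{Avg}\mathbb E[\mathbf 1_{S_w}\kappa^w]\le C\big(\eta^2+\eta^2/r+r^{3/2}\big)\le C\eta^{6/5}.$$
Divide by $\eta$ and remove the weight.

### C.4 Step 3: The factor is constant along the separator

We first exclude a vanishing gradient. Put $u_j(y)=h_j(\bar h(y))-y_j$. By (2), $\operatorname{Avg}\mathbb E|u_j(Z')|\le C\delta$. The derivative $\partial_ju_j$ is $C$-Lipschitz. So if $|\partial_ju_j(y^w)|\ge1/2$, then $|u_j(y^{j\to t})|\ge c$ for a set of $t\in[\tau-1,\tau+1]$ of length at least $c$. Consequently,
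$$\mathbb E|u_j(Z')|\ge c\,\mathbb E\big[\underline p'_j\,\mathbf 1_{|\partial_ju_j(Z'^w)|\ge1/2}\big].$$

Remove the weight, and combine the result with Steps 1 and 2 by Markov's inequality. We obtain a small $\varepsilon\ge\sqrt\delta$ with the following property. For all but $\varepsilon d$ separators $w$, the point $y=Z'^w$ satisfies, with probability at least $1-\varepsilon$,
$$\omega_j(\bar h(y))\le\varepsilon,\qquad\kappa_j(\bar h(y))\le\varepsilon^2,\qquad\langle\nabla h_j(\bar h(y)),\partial_j\bar h(y)\rangle\ge\tfrac12 . \tag{7}$$
Fix one of these separators.

Suppose that $y$ satisfies (7). Let $b=\nabla h_j(\bar h(y))$, and let $b_i$ be its largest entry in absolute value. The third inequality gives $|b|\ge c$. Since $\kappa_j\ge|b|^2(|b|^2-b_i^2)$, the second gives $|b-b_ie_i|\le C\varepsilon$. Hence $b_i\,\partial_j\bar h_i(y)\ge1/4$. Both terms of this product are bounded, so both have absolute value at least $c$, and they share a sign $s$. The first inequality then gives $|\bar h_i(y)-a|\le C\varepsilon$ for some $a\in A_i$.

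Call $(i,a,s)$ the *type* of any point whose foot is $y$. Points of different types are at distance at least $c$. Indeed, at their feet, either $\nabla h_j\circ\bar h$ or $\bar h_i$ differs by at least $c$, and both maps are $C$-Lipschitz.

Divide the types into two groups, and let $U$ and $U'$ be the corresponding sets of points. The function $\min\{1,\operatorname{dist}(\cdot,U)/c\}$ equals $0$ on $U$ and $1$ on $U'$. Its gradient therefore vanishes almost everywhere on $U\cup U'$. The Poincaré inequality in (1) gives
$$\mathbb P(Z'\in U)\,\mathbb P(Z'\in U')\le C\varepsilon .$$
Assign the types to the groups by fair coin flips, and average this inequality. If $m_1,m_2,\dots$ are the probabilities of the types, we obtain $\sum_{k\ne l}m_km_l\le C\varepsilon$. Since $\sum_km_k\ge1-\varepsilon$, one type $(i,a,s)$ has probability at least $1-C\varepsilon$.

We say that $w$ *points to* $(i,a)$. For some constant $c_1\in(0,1/2]$, we have shown that with probability at least $1-C\varepsilon$,
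$$|\bar h_i(Z'^w)-a|\le C\varepsilon,\qquad s\,\partial_j\bar h_i(Z'^{\,j\to t})\ge c\quad\text{whenever }|t-\tau|\le2c_1 . \tag{8}$$
By Lemma 1(c), this implies $\mathbb E(\partial_j\bar h_i(Z'))^2\ge c$. Since $|\nabla\bar h_i|\le C$, at most $C$ separators point to any given axis $i$.

### C.5 Step 4: Recovery of half-spaces

Steps 1–3 also apply with the models exchanged, and we use the same $\varepsilon$ for both directions. Call a separator $(j,\tau)$ of $\mathcal M'$ *good* if it points to a separator and $\mathbb E|h_j(Z)-Z'_j|\le\varepsilon$. Define good separators of $\mathcal M$ symmetrically. By (2) and the last statement of Step 3, all but $C\varepsilon d$ separators of either model are good and point to a good separator.

Let $w=(j,\tau)$ be one of these. Suppose that it points to $(i,a)$, which points to $(j^*,\tau^*)$. Fix $t\in[\varepsilon,1]$. By (8), its counterpart for $(i,a)$, and Markov's inequality, the following implications hold outside an event of probability $C\varepsilon/t$:
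$$|Z'_j-\tau|\le t\ \Longrightarrow\ |\bar h_i(Z')-a|\le Ct,$$
$$|\bar h_i(Z')-a|\le t\ \Longrightarrow\ |Z_i-a|\le2t\ \Longrightarrow\ |h_{j^*}(Z)-\tau^*|\le Ct .$$
Pointing is at most $C$-to-one in both directions. After discarding a further $C\varepsilon d$ separators, we may therefore assume that $(j^*,\tau^*)$ is good as well. Outside an event of probability $C\varepsilon/t$, we then have
$$|\bar h_i(Z')-a|\le t\ \Longrightarrow\ |Z'_{j^*}-\tau^*|\le Ct . \tag{9}$$

Combining these implications for $t\le c$ gives
$$\mathbb P\big(|Z'_j-\tau|\le t,\ |Z'_{j^*}-\tau^*|\le Ct\big)\ge ct-C\varepsilon/t .$$
Take $t$ to be a sufficiently small constant. If $j^*\ne j$, Lemma 3 with $F=1$ bounds the left side by $Ct^{3/2}$. If $j^*=j$ and $\tau^*\ne\tau$, the left side is zero. Both are impossible for small $\delta$. Thus $w$ and $(i,a)$ point to each other, and we call them *matched*.

**Claim.** *Outside an event of small probability, $\operatorname{sign}(Z'_j-\tau)=s\operatorname{sign}(Z_i-a)$.*

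By (9), there is a constant $t_0>0$ such that the set
$$\mathcal E=\{y:|\bar h_i(y)-a|\le t_0,\ |y_j-\tau|\ge c_1\}$$
satisfies $\mathbb P(Z'\in\mathcal E)\le C\varepsilon$. Let $\ell=\min\{c_1,t_0/L^2\}$, recalling that $\bar h$ is $L^2$-Lipschitz. Consider the event that $\{t\in[-R,R]:Z'^{\,j\to t}\in\mathcal E\}$ has length at least $\ell$. By Lemma 1(b), its probability is at most
$$Ce^{-cR^2}+Ce^{CR^2}\varepsilon .$$
This is small when $R^2$ is a suitably small constant times $\log(1/\varepsilon)$.

Work outside this event, and assume also (8) and $|Z'_j|\le R$. Put $\Psi(t)=s(\bar h_i(Z'^{\,j\to t})-a)$. By (8), $\Psi(t)$ has the sign of $t-\tau$ for $C\varepsilon\le|t-\tau|\le2c_1$.

Moreover, $\Psi$ has no zero in $[-R,R]$ at distance $2c_1$ or more from $\tau$. Otherwise, the segment of length $\ell$ running from that zero towards $\tau$ would lie in $\mathcal E$. By continuity, $\Psi(Z'_j)$ has the sign of $Z'_j-\tau$ unless $|Z'_j-\tau|\le C\varepsilon$.

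Finally, $\bar h_i(Z')-a$ has the sign of $Z_i-a$ unless $|Z_i-a|\le\sqrt\varepsilon$ or $|\bar h_i(Z')-Z_i|\ge\sqrt\varepsilon$. All these exceptions have small probability, which proves the claim. The same argument applies starting from the separators of $\mathcal M$.

### C.6 Step 5: Recovery of axes and orientations

Two separators on the same axis admit only three sign patterns. For two separators on different axes, each of the four patterns has probability at least $c$, by Lemma 1(c). By Step 4, matched separators therefore share an axis in one model if and only if their partners share an axis in the other.

The matching thus induces a partial bijection of axes. Discard every axis that has an unmatched separator, together with its partner. This removes at most $C\varepsilon d$ axes.

Consider a remaining pair of axes $(i,j)$. Their thresholds are in bijection, and the associated signs $s$ are all equal. To see this, take two thresholds of $B_j$. The variable $Z'_j$ lies above both with probability at least $c$, and below both with probability at least $c$. If the two signs differed, $Z_i$ would realize both patterns $(+,-)$ and $(-,+)$, which is impossible.

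Summing the half-space indicators gives $Q^+(Z'_j;B_j)=Q^{s}(Z_i;A_i)$ outside an event of small probability. Extend the bijection arbitrarily to the discarded axes. This proves the first statement of Theorem 1.

If $\mathbb E|X-f(Z)|\le\delta\sqrt d$, then $d^{-1}\sum_j\mathbb E|g'_j(X)-Z'_j|\le2L\delta$. The quantizations of $g'_j(X)$ and $Z'_j$ agree unless $|g'_j(X)-Z'_j|\ge\sqrt\delta$ or $\operatorname{dist}(Z'_j,B_j)\le\sqrt\delta$. These events have average probability at most $C\sqrt\delta$. This proves the second statement. The third follows by taking an optimal coupling and $X=f(Z)$. ∎

## Appendix D. Proof of the lower bound (Theorem 3)

In this appendix, constants are absolute and $d$ is large. We may take $D=d$, since observations can be padded with zeros.

### D.1 A family of regular mixing maps

Let $Z_i=\psi^{-1}(G_i)$ be i.i.d., where $G$ is standard Gaussian and $\psi$ is odd, with slope $1$ on $[-1,1]$ and slope $1/2$ elsewhere. This is an instance of Example 1. The density of $Z_i$ is symmetric and at most $1$. Put
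$$k=\lceil3\log n/\log d\rceil+9,\qquad m=\lfloor d/2\rfloor,\qquad b=\lfloor m/k\rfloor .$$
Then $k\le\sqrt d$, $b\ge m/(2k)\ge d^{1/3}$, and $b^k\ge nd^3$. Write $z=(x,y)$ with $x\in\mathbb R^m$, and let $y^1,\dots,y^k\in\mathbb R^b$ be disjoint blocks of $y$.

Choose a smooth $\zeta$ on $[0,\infty)$ that is constant near $0$, satisfies $0\le t\zeta(t)\le1$, and equals $1/t$ for $t\ge1/12$. For $e\in\mathbb R^b$, set $u(e)=\zeta(t)\,e/\sqrt b$, where $t=|e|/\sqrt b$. Its Jacobian is
$$J_u=b^{-1/2}\big(\zeta(t)I+t\dot\zeta(t)\,ee^\top/|e|^2\big).$$
It follows that $\|J_u\|\le C/\sqrt b$, $\|J_u\|_F\le C$, and $\|\partial_vJ_u\|_F\le C|v|/\sqrt b$ for every direction $v$. Also $|u(y^l)|=1$ with probability at least $1-e^{-b}$, because the ball of radius $\sqrt b/12$ has volume at most $e^{-b}$.

Let $\Gamma:(\mathbb R^b)^k\to\mathbb R^m$ be multilinear, with independent standard Gaussian coefficients. Let $\Lambda$ be the maximum of $|\Gamma|$ over unit vectors. Take $1/(2k+2)$-nets of the $k$ input spheres and of the output sphere. Their product has at most $(4k+5)^{2m}$ points, and $\Lambda$ is at most twice the maximum over this product. Thus $\Lambda\le C\sqrt{mk}$ with probability at least $0.9$. Call such a $\Gamma$ *bounded*.

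Put $\varphi(y)=\Gamma(u(y^1),\dots,u(y^k))$. For bounded $\Gamma$, the product rule gives $\|J_\varphi\|\le C\Lambda\sqrt{k/b}\le Ck^2$. Each of the $k$ column blocks of $\partial_vJ_\varphi$ has Frobenius norm at most $C\Lambda\sum_l|v^l|/\sqrt b$. Hence
$$\|\partial_vJ_\varphi\|_F\le C\Lambda k|v|/\sqrt b\le Ck^2|v| .$$
With $\lambda=c/k^2$, the map $f_\Gamma(x,y)=(x+\lambda\varphi(y),y)$ and its inverse are therefore $2$-regular. Moreover $f_\Gamma(0)=0$.

### D.2 The labels remain uncertain

Draw $\Gamma$ from its Gaussian law, without conditioning. After the $n$ training pairs, draw $d^2$ test pairs. For the $t$-th pair in the combined list, let $\Phi_t=u(y_t^1)\otimes\dots\otimes u(y_t^k)$. Call the pair *fresh* if $\Phi_t$ is at distance at least $1/2$ from the span of all earlier $\Phi$'s.

By symmetry, $\mathbb E\,\Phi_t\Phi_t^\top\preceq b^{-k}I$. The projection of $\Phi_t$ on that span thus has mean square at most $(n+d^2)/b^k\le2/d$. Also $|\Phi_t|=1$ with probability at least $1-ke^{-b}$. Hence, with probability at least $0.9$, at least half of the test pairs are fresh.

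Fix $\sigma$ and $s$. Consider a fresh test pair, and condition on $y_t$ and on all earlier pairs. This fixes $\hat q$, once we also condition on any randomness of the procedure. The variables $\varphi_i(y_t)$, $i\le m$, are then independent Gaussians with known means and a common standard deviation in $[1/2,1]$.

Up to known shifts, the first $m$ observed coordinates are therefore the true factors plus independent Gaussian noise of standard deviation $\beta\in[\lambda/2,\lambda]$. Each falls within $\beta$ of the threshold $1$ with probability at least $c\lambda$. When it does, both adjacent labels have posterior probability at least $c$. The labels are conditionally independent given the observation. If $e_t$ counts the errors of $\hat q$ on this pair, it follows that the conditional expectation of $\exp(-e_t)$ is at most $\exp(-c\lambda m)$.

Let $K$ be the number of fresh test pairs. Iterating over the test pairs gives
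$$\mathbb E\exp\Big(c\lambda mK-\sum_te_t\Big)\le1 .$$
There are at most $(2d)^d$ choices of $(\sigma,s)$. So with probability at least $0.9$, all of them satisfy $\sum_te_t\ge c\lambda mK-d\log(2d)-3$. When $K\ge d^2/2$, the first term is at least $cd^2$ and dominates the others.

Thus, with probability at least $0.7$, $\Gamma$ is bounded and the fraction of wrong test labels is at least $c\lambda$ for every $(\sigma,s)$. Given $\Gamma$ and $\hat q$, the expected minimum of these fractions is at most the error of $\hat q$. Some bounded $\Gamma$ therefore has expected error at least $c\lambda$. Since $k\le13\log n/\log d$, the theorem follows. ∎

## Appendix E. On the role of the assumptions

**A bi-Lipschitz bound alone is not enough.** In Example 1, take $d=2$ and $Y$ standard Gaussian. Let $R$ be the rotation by $45^\circ$. The map $\psi^{-1}\circ R\circ\psi$ preserves $p$ and mixes the quantized factors. Mollifying $\psi$ gives smooth diffeomorphisms with uniformly bounded bi-Lipschitz constants. Their observed laws converge to $p$ in $W_1$, while their quantization error stays bounded below.

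**The signs of the jumps cannot be arbitrary.** Let $\gamma_d$ be the standard Gaussian density, and let
$$p(z)=\gamma_d(z)\Big(1+\tfrac12\prod_i\operatorname{sign}z_i\Big).$$
This density jumps by a factor of $3$ across each coordinate hyperplane, so its quantized factors are exactly identifiable. It satisfies (A1) and (A3). As a bounded perturbation of $\gamma_d$, it has Gaussian tails and a dimension-free Poincaré inequality. These are the only consequences of (A4) used in the proof of Theorem 1. However, the sign of each jump depends on all the other factors.

Any $d-1$ coordinates are standard Gaussian, so $W_1(p,\gamma_d)=O(1)$. The models $X=Z$ and $X=RZ$ are therefore within $\delta=O(d^{-1/2})$ for every orthogonal $R$. If all entries of $R$ are $O(d^{-1/2})$, their quantizers disagree with probability bounded below, because $p\ge\gamma_d/2$. Exact identifiability holds in this example, but dimension-free stability fails.
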